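\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}

\begin{document}
\title{Memorizing with Restricted Boltzmann Machines:\\ Maximum Likelihood Stores the Closest Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In high dimension, the likelihood of a Restricted Boltzmann Machine (RBM) with a fixed number $k$ of hidden units has been reduced to an effective multi-index objective, whose linearization detects a planted spike at the BBP threshold. The reduction presupposes parameters of bounded norm. We ask whether the maximizer of the likelihood has this property, and what it looks like if it does not. We consider $n=\alpha d$ binary spiked samples in dimension $d$ and train both weights and biases. Whenever the top eigenvalue of the Gram matrix $XX^\top/d$ converges to a value below $2\log2$, we determine the global maximizer: its hidden units store the $k$ closest pairs of training samples, one pair each, and have vanishing overlap with the spikes. Consequently a spike of large strength $\lambda$ is learned only from $n\approx(2\log2-1)d/\lambda^2$ samples, whereas $d/\lambda^4$ suffice for PCA. Weight decay below $1/2$ leaves the exponent unchanged, and weight decay of at least $1$ restores the exponent of PCA. For $k\ge2$ the weights are capped at a level that diverges with $d$, and we show that the cap cannot be removed in general.
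\end{abstract}

\section{Introduction}
The Restricted Boltzmann Machine (RBM) \cite{Hin02} is a two-layer generative model whose hidden units are meant to become detectors of features shared by many samples. A hidden unit can also serve another purpose. Given large weights and a very negative bias, it raises the probability of one training sample and leaves the rest of the model almost unchanged \cite{LB08}. Both uses increase the likelihood, and with few hidden units they compete.

Xu, Krzakala and Zdeborov\'a \cite{XKZ25} developed a theory of the first use. For a fixed number of hidden units and $n/d\to\alpha$, they replace the likelihood by an effective multi-index objective and analyze message passing and gradient descent on it. From a linearization at zero they conclude that the RBM weakly recovers a spike of strength $\lambda$ at the BBP threshold $\alpha\lambda^4=1$ \cite{BBP05}. Their reduction is stated for parameters of bounded norm, and their analysis of training omits the biases. Nothing in the likelihood enforces either restriction. We therefore ask: \emph{when the weights may grow and the biases are trained, what does maximum likelihood do with its hidden units?}

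The answer comes from comparing two gains. For small $\alpha$, a unit that learns the spike increases the log-likelihood by about $d(1+\alpha\lambda^2)/2$. A unit that stores a binary sample increases it by about $d\log2$. Since $\log 2>1/2$, the spike must make up a fixed deficit, and at the BBP threshold it contributes only $\alpha\lambda^2=\sqrt\alpha$. Our task is to show that no other use of the units does better.

\paragraph{Main results ---} For every fixed number $k$ of hidden units we prove the following.
\begin{itemize}[noitemsep,leftmargin=2em]
\item[i)] We bound the global maximum of the exact likelihood from both sides by sums with one term per hidden unit. The bounds coincide when the top eigenvalue of $XX^\top/d$ has a limit below $2\log 2$.
\item[ii)] In that region we identify the maximizer. Its units store exactly the $k$ closest pairs of the training set, and its weights have vanishing overlap with the spikes. The region extends past the BBP threshold for every $\lambda>2.38$.
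\item[iii)] For large $\lambda$, weak recovery starts at $\alpha=(2\log2-1)\lambda^{-2}+O(\lambda^{-4})$. In this limit the transition is discontinuous, and each spike above the threshold takes over one hidden unit as long as units are available.
\item[iv)] The threshold remains of order $\lambda^{-2}$ under weight decay $\gamma<1/2$. For $\gamma\ge1$ it is $O(\lambda^{-4})$.
\end{itemize}
Thus, when samples are much fewer than coordinates, the maximum-likelihood RBM can need arbitrarily many times more data than PCA. These are statements about global maximizers. They do not say which maximum gradient descent finds, and they leave intact the analysis in \cite{XKZ25} of algorithms run on the effective objective.

\paragraph{Related works ---}
The closest work is \cite{XKZ25}. It characterizes the global optimum of the effective objective for one unit and one spike under a replicon condition. Montanari and Zhou \cite{MZ26} study replica symmetry breaking and algorithmic thresholds for multi-index objectives on the sphere. The learning of principal modes by RBMs is studied in \cite{DFF17,BBDS24}, Bayesian teacher--student RBMs in \cite{Hua17,TTT24}, and spherical Boltzmann machines in \cite{TCMF26}. We know of no earlier determination of the global maximizer of the exact binary RBM likelihood in high dimension.

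The unit that stores one sample is due to Le Roux and Bengio \cite{LB08}, who used it to prove universal approximation. Our lower bounds adapt it. Degeneracy of RBMs with large parameters is discussed in \cite{KNV16}, and a transition between features and prototypes in associative memories in \cite{KH16}.

For mixture models, spurious components supported on a few points are classical when covariances are fitted \cite{Day69}, and components of vanishing weight cause the divergence of the likelihood ratio found by Hartigan \cite{Har85}. Degenerate posterior partitions for fixed $n$ and $d\to\infty$ are studied in \cite{CCD23} for Gaussian mixtures and in \cite{ZGD25} for Bernoulli mixtures. In our setting the likelihood is bounded, $n$ is proportional to $d$, and the small components compete with a detectable signal. Their advantage is the small-sample bias of the binomial likelihood ratio statistic, which the Bartlett--Williams correction \cite{Wil76} is designed to remove.

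\section{Settings}
The data matrix $X\in\{\pm1\}^{n\times d}$ has rows $x_1,\dots,x_n$ with mean $\bar x$. The RBM is the law
\begin{equation}
p(x,h)=\frac{2^{-d}}{Z}\exp\big(x^\top Wh+\theta^\top x+b^\top h\big),\qquad x\in\{\pm1\}^d,\quad h\in\{0,1\}^k,
\end{equation}
where $W$ has columns $w_1,\dots,w_k$. Coding the hidden units by $\pm1$ gives the same family of visible laws. We write $p(x)$ and $\pi(h)$ for the two marginals. For a fixed weight decay $\gamma\ge0$, the objective is
\begin{equation}
\cL=L(p)-\frac\gamma2\|W\|_F^2,\qquad L(p)=\sum_{\mu=1}^n\log\big(2^dp(x_\mu)\big).
\end{equation}
Maximum likelihood is the case $\gamma=0$. Our $W$ and $\theta$ are those of \cite{XKZ25} divided by $\sqrt d$, so the regime treated there is $\|W\|_F+\|\theta\|+\|b\|=O(1)$.

\begin{assumption}\label{as:cap}
The objective is maximized over $\theta\in\R^d$, $b\in[-\infty,\infty]^k$ and $|W_{ia}|\le B$, where $\log d\le B=B_d<\infty$. If $k\ge2$, we also require $B\le d^{1/4}$.
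\end{assumption}
An infinite bias freezes its unit. A maximizer exists whenever no column of $X$ is constant. For $k=1$ the cap serves only this purpose: it may grow so fast that the maximum is within $1/d$ of the unconstrained supremum for every $X$.

Replacing $h_a$ by $1-h_a$ changes the sign of $w_a$, adjusts the biases and preserves $\cL$. We always orient a maximizer so that
\begin{equation}\label{eq:orient}
\pi(0)=\max_h\pi(h)\ge2^{-k}.
\end{equation}
The input of unit $a$ on sample $\mu$, its activation, and the set of samples on which it fires are
\[
z_{\mu a}=b_a+w_a^\top x_\mu,\qquad t_{\mu a}=p(h_a=1\mid x_\mu)=\frac{1}{1+e^{-z_{\mu a}}},\qquad S_a=\{\mu:z_{\mu a}>0\}.
\]
We call unit $a$ \emph{rare} if $\sum_\mu t_{\mu a}\le d^{1/3}$, and \emph{common} otherwise.

Throughout, $n,d\to\infty$ with $n/d\to\alpha\in(0,\infty)$ and $k$ fixed. We write w.h.p.\ for ``with probability tending to one''. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The constants $C,c>0$ do not depend on $d$ and may change from line to line.

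\section{The value of a memory in high dimension}\label{sec:value}
Let $\phi=\log\cosh$ and $\Phi(f)=\sum_i\phi(f_i)$. The product law with fields $f\in\R^d$ has log-density
\[
\ell_f(x)=f^\top x-\Phi(f)=\sum_{i}\log(1+x_i\tanh f_i)
\]
with respect to the uniform law. Fitting such a law to a set $S$ of samples gains
\[
G_\gamma(S)=\sup_{f\in\R^d}\Big\{\sum_{\mu\in S}\ell_f(x_\mu)-\frac\gamma2\|f\|^2\Big\}.
\]
The supremum separates over coordinates. If $\Sigma_s$ is a sum of $s$ independent uniform signs, the mean gain per coordinate on $s$ samples of pure noise is
\[
c_s=\E\sup_{\omega\in\R}\Big\{\omega\Sigma_s-s\phi(\omega)-\frac\gamma2\omega^2\Big\}.
\]
We set $c_0=0$, $c_*=\sup_sc_s$ and $\kappa_*=2c_*-1$. These constants depend only on $\gamma$.

\begin{proposition}\label{prop:c}
\begin{itemize}[noitemsep]
\item[(i)] If $\gamma=0$, then $c_1=c_2=\log2>c_s$ for all $s\ge3$. Hence $\kappa_*=2\log2-1$.
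\item[(ii)] For every $\gamma\geq0$, $c_s=\frac12+\frac{1-2\gamma}{4s}+O(s^{-2})$. Hence $\kappa_*\ge0$, and $\kappa_*>0$ if $\gamma<1/2$.
\item[(iii)] If $\gamma\ge1$, then $\kappa_*=0$.
\end{itemize}
\end{proposition}
The proof is in Appendix \ref{app:c}. By (ii), when $\kappa_*>0$ the value $c_*$ is attained at finitely many sizes $s$, and the other $c_s$ are bounded away from it.

The effective objective of \cite{XKZ25} amounts to replacing $\phi(\omega)$ by $\omega^2/2$. That replacement gives $c_s\le1/2$ for all $s$, so it erases the excess $\kappa_*$.

\paragraph{Why pairs ---} At $\gamma=0$, single samples and pairs tie at order $d$. The exact gains are
\begin{equation}\label{eq:G12}
G_0(\{\mu\})=d\log2,\qquad G_0(\{\mu,\nu\})=(d+x_\mu^\top x_\nu)\log2 .
\end{equation}
All single samples are worth the same, while pairs fluctuate. The machine can choose among $\binom n2$ pairs, and the best of them wins by an amount of order $\sqrt{d\log d}$.

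\section{Spiked covariance model}
We use the binary form of the spiked covariance model \cite{Joh01}. Fix $r\geq0$ and $\lambda_1\ge\dots\ge\lambda_r>0$. Let $u_1,\dots,u_r\in\{\pm1\}^n$ and $w_1^*,\dots,w_r^*\in\{\pm1\}^d$ be independent and uniform. Given these vectors, the entries of $X$ are independent signs with mean
\begin{equation}
M=\frac1{\sqrt d}\sum_{j=1}^r\lambda_ju_j(w_j^*)^\top .
\end{equation}
For $r=1$ the rows are samples from a binary teacher RBM, so the student is well specified. Put $\lambda_j=0$ for $j>r$, and define
\begin{equation}
\kappa_j=\alpha\lambda_j^2,\qquad
\rho_j=\begin{cases}(1+\alpha\lambda_j^2)(1+\lambda_j^{-2})&\text{if }\alpha\lambda_j^4>1,\\ (1+\sqrt\alpha)^2&\text{otherwise.}\end{cases}
\end{equation}
The $j$-th eigenvalue of $XX^\top/d$ converges to $\rho_j$ (Lemma \ref{lem:data}). It leaves the bulk at the BBP threshold $\alpha\lambda_j^4=1$, where PCA begins to recover the spike.

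We measure what a unit has learned by its overlaps with the latent labels and with the latent directions:
\[
\chi_{aj}=\frac1n\Big|\sum_\mu(2t_{\mu a}-1)u_{j\mu}\Big|,\qquad \zeta_{aj}=\frac{|w_a^\top w_j^*|}{\|w_a\|\,\|w_j^*\|}.
\]
We say that the RBM achieves \emph{weak recovery} if there is $c>0$ such that w.h.p.\ every maximizer has $\max_{a,j}\chi_{aj}\ge c$.

\section{Main theorems and technical results}
Assumption \ref{as:cap} is in force in all statements except Proposition \ref{prop:cap}.

\paragraph{The maximum of the likelihood ---} Each hidden unit contributes the larger of the value of a memory and the value of a feature.
\begin{theorem}\label{thm:value}
For all $\alpha$, $\gamma$, $k$ and $\lambda_1,\dots,\lambda_r$, w.h.p.
\[
\sum_{j=1}^k\max\Big\{c_*,\frac{1+\kappa_j}2-\alpha\log2\Big\}-o(1)\ \le\ \frac{\max\cL}{d}-\frac12\ \le\ \sum_{j=1}^k\max\Big\{c_*,\frac{\rho_j}2\Big\}+o(1).
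\]
\end{theorem}
The proof is in Appendix \ref{app:value}. Its main step is a dichotomy at the maximizer: a unit either fires on very few samples, or has small weights on almost all coordinates. The proof also shows that every machine with $\|W\|_F+\|\theta\|=O(1)$ has $L/d\le\frac12+\frac12\sum_{j\le k}\rho_j+o(1)$. So when $\rho_1<2c_*$, the whole bounded-norm regime falls short of the maximum by an amount of order $d$.

\paragraph{The memorization phase ---} In this region we can describe the maximizers.
\begin{theorem}\label{thm:mem}
Suppose that $\rho_1<2c_*$. Then w.h.p., at every maximizer, all units are rare, $c_{|S_a|}=c_*$ for all $a$, and $\chi_{aj}=o(1)$ for all $a,j$. Moreover, $p(x)$ is within $o(1)$ in total variation of the product law with mean $\bar x$.
\end{theorem}
Without weight decay we can say which samples are stored. List the pairs of distinct samples as $P_1,P_2,\dots$ in order of increasing Hamming distance. For $P_a=\{\mu,\nu\}$, put $O_a=x_\mu^\top x_\nu$ and $\xi_a=(x_\mu+x_\nu)/2\in\{-1,0,1\}^d$.

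\begin{theorem}\label{thm:pairs}
Let $\gamma=0$ and $\rho_1<2\log2$. Then w.h.p.\ every maximizer satisfies, after relabelling the units and for all $a\le k$:
\begin{itemize}[noitemsep]
\item[(i)] $S_a=P_a$ and $\pi(h_a=1)=(2+o(1))/n$;
\item[(ii)] $W_{ia}=B\xi_{ai}$ whenever $\xi_{ai}\ne0$, and $\|w_a-B\xi_a\|=O(d^{1/3})$;
\item[(iii)] $\zeta_{aj}=o(1)$ for all $j\le r$.
\end{itemize}
Furthermore, $O_a=(2+o(1))\sqrt{d\log d}$ for $a\le k$, and
\begin{equation}\label{eq:exact}
\max L=G_0([n])+\sum_{a=1}^k(d+O_a)\log2+O(d^{1/3}).
\end{equation}
\end{theorem}
Both theorems are proved in Appendix \ref{app:mem}. When unit $a$ alone is on, the machine copies the bits on which its two samples agree and draws the others almost uniformly. About half of the bits of $2k$ training samples can therefore be read from $W$.

\paragraph{The weak recovery threshold ---} A spike that is worth more than a memory is learned.
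\begin{theorem}\label{thm:learn}
\begin{itemize}
\item[(i)] The RBM achieves weak recovery if $\kappa_1>\kappa_*+2\alpha\log2+k(2\sqrt\alpha+\alpha-\kappa_*)_+$.
\item[(ii)] Suppose that $\kappa_*>0$. Fix $\kappa_1>\dots>\kappa_r>0$, all different from $\kappa_*$, and let $q_*=\min(k,\#\{j:\kappa_j>\kappa_*\})$. For every $\varepsilon>0$ there is $\alpha_0>0$ such that the following holds w.h.p.\ when $\alpha<\alpha_0$ and $\lambda_j^2=\kappa_j/\alpha$. Every maximizer has exactly $q_*$ common units. After relabelling,
\[
\chi_{jj}\ge1-\varepsilon,\qquad\Big|\zeta_{jj}-\sqrt{\kappa_j/(1+\kappa_j)}\Big|\le\varepsilon\qquad(j\le q_*).
\]
The other units are rare and satisfy $c_{|S_a|}=c_*$.
\end{itemize}
\end{theorem}

\begin{corollary}\label{cor}
Let $\lambda=\lambda_1$. Weak recovery fails if $\alpha<\alpha_-$, and it holds if $\lambda^2>k+2\log2$ and $\alpha>\alpha_+$, where
\[
\alpha_-=\frac{\kappa_*-\lambda^{-2}}{1+\lambda^2},\qquad
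\alpha_+=\max\Big\{\frac{\kappa_*}{\lambda^2-2\log2},\ \frac{4k^2}{(\lambda^2-k-2\log2)^2}\Big\}.
\]
As $\lambda\to\infty$, we have $\alpha_\pm=\kappa_*\lambda^{-2}+O(\lambda^{-4})$ with $\kappa_*>0$ if $\gamma<1/2$, and $\alpha_+=(4k^2+o(1))\lambda^{-4}$ if $\gamma\ge1$.
\end{corollary}
These results are proved in Appendix \ref{app:learn}. For example, take $\gamma=0$, $k=1$ and $\lambda=10$. PCA succeeds from $\alpha=10^{-4}$. Maximum likelihood still stores the closest pair at $\alpha=37\cdot10^{-4}$, and it has found the spike by $\alpha=40\cdot10^{-4}$. In the limit of part (ii), with $\gamma=0$, the overlap $\zeta$ jumps at the threshold from $0$ to $\sqrt{1-1/(2\log2)}\approx0.528$.

At $\gamma=0$, the hypothesis $\rho_1<2\log 2$ requires $\alpha<(\sqrt{2\log2}-1)^2\approx0.031$. We do not determine the largest $\alpha$ at which memorization occurs, nor the point of $[1/2,1]$ at which $\kappa_*$ reaches zero.

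\paragraph{The role of the cap ---} With weights of order $d$, one visible unit can act as a switch that couples all the hidden units. The additive formula then fails.
\begin{proposition}\label{prop:cap}
Let $r=0$. Without a cap on the weights, w.h.p.\ $\sup L/d\ge1+k(1-2^{1-k})\log2-o(1)$. For $k\ge4$ this exceeds $\frac12+k\log2$, the value given by Theorem \ref{thm:value} for $\gamma=0$ and small $\alpha$.
\end{proposition}
The machine that achieves this, constructed in Appendix \ref{app:cap}, also stores training samples.

\appendix
\section{Proof of Proposition \ref{prop:c}}\label{app:c}
For $|m|\le1$ let
\[
I(m)=\sup_\omega\{\omega m-\phi(\omega)\}=\sum_{j\ge1}\frac{m^{2j}}{2j(2j-1)}.
\]
The coefficients are positive and sum to $\log2$. We use $\E\Sigma_s^2=s$, $\E\Sigma_s^4=3s^2-2s$ and $\E\Sigma_s^6\le15s^3$.

(i) We have $I(m)\le m^2/2+(\log2-\frac12)m^4$, with equality for $m\in\{0,\pm1\}$. Hence
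\[
c_s=s\,\E I(\Sigma_s/s)\le\frac12+\Big(\log2-\frac12\Big)\frac{3s-2}{s^2},
\]
with equality for $s=1,2$. The last fraction equals $1$ for $s=1,2$ and is smaller for $s\ge3$.

(ii) Let $D=s+\gamma$ and $m=\Sigma_s/D$. Then
\[
\omega\Sigma_s-s\phi(\omega)-\frac\gamma2\omega^2=s\big(\omega m-\phi(\omega)\big)+\gamma\Big(\omega m-\frac{\omega^2}2\Big)\le sI(m)+\frac\gamma2m^2 .
\]
Since $\log2-\frac7{12}<\frac19$, we have $I(m)\le m^2/2+m^4/12+m^6/9$. Therefore
\begin{equation}\label{eq:cs}
c_s\le\frac12-\frac{\gamma}{2D}+\frac{s^3}{4D^4}+\frac{5s^4}{3D^6}.
\end{equation}
Choosing $\omega=m$ and using $\phi(m)\le m^2/2-m^4/12+Cm^6$ gives the same expression as a lower bound, up to $O(s^{-2})$.

(iii) The constants $c_s$ are nonincreasing in $\gamma$, so take $\gamma=1$. Then $s^4/D^5\le4^4/5^5<0.09$, and \eqref{eq:cs} gives $c_s\le\frac12+D^{-1}(-\frac12+\frac14+0.15)<\frac12$. \qed

\section{Properties of the data}
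Put $u_0=(1,\dots,1)^\top$, $\lambda_0=0$ and $g_j=X^\top u_j/n$, so that $g_0=\bar x$. For $J\subset[d]$, let $\ell^J_f$ denote the part of $\ell_f$ that comes from the coordinates in $J$.

\begin{lemma}\label{lem:data}
The following hold w.h.p.
\begin{itemize}
\item[(D1)] For $j\le k$, the $j$-th eigenvalue of $XX^\top/d$ is $\rho_j+o(1)$. Also $\|X-M\|^2/d=(1+\sqrt\alpha)^2+o(1)$. If $\alpha<1$, then $\|XX^\top/d-I_n-\sum_{j\geq1}\kappa_ju_ju_j^\top/n\|\le4(1+\kappa_1)\sqrt\alpha$.
\item[(D2)] Every sign pattern of $(u_{1\mu},\dots,u_{r\mu})$ has frequency $2^{-r}+o(1)$. For $0\le j,l\le r$, we have $g_j^\top g_l=(\lambda_j^2+1/\alpha)\delta_{jl}+o(1)$ and $\|g_j\|_\infty\le d^{-1/2}\log d$. For $1\le j\le r$ and all $\mu$, we have $g_j^\top w_j^*/\sqrt d=\lambda_j+o(1)$ and $|x_\mu^\top w_j^*|\le\sqrt d\log d$. For all $\mu$, $|\bar x^\top x_\mu|\le\log d$.
\item[(D3)] $G_\gamma(S)\le d\,c_{|S|}+d^{3/4}$ whenever $|S|\le2d^{1/3}$, and $G_0(S)\le Cd$ for all $S\subset[n]$.
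\item[(D4)] For all $J\subset[d]$, all laws $\pi$ on $\{0,1\}^k$ and all fields $(f_h)$,
\[\sum_\mu\log\sum_h\pi(h)e^{\ell^J_{f_h}(x_\mu)}\le C(|J|+1)\log d.\]
\item[(D5)] The pairs $P_1,\dots,P_k$ are disjoint. For $a\le k$, $O_a=(2+o(1))\sqrt{d\log d}$ and $O_a-O_{a+1}\ge d^{3/8}$. For distinct $a,a'\le k$, at least $d/9$ coordinates have $\xi_{ai}\xi_{a'i}=-1$. For $\mu\notin P_a$, at least $d/5$ coordinates have $\xi_{ai}x_{\mu i}=-1$.
\end{itemize}
\end{lemma}

\begin{proof}
We compare $X$ with pure noise in two ways. First, let $\PP_0$ be the uniform law of $X$. Given $M$, the likelihood ratio of one entry has second moment $1+M_{\mu i}^2\le1+C/d$ under $\PP_0$. By Cauchy--Schwarz, an event $\mathcal E$ that depends on a fixed set of $N$ entries satisfies
\begin{equation}\label{eq:change}
\PP(\mathcal E)\le e^{CN/d}\,\PP_0(\mathcal E)^{1/2}.
\end{equation}
Second, let $\Xi$ have independent entries uniform on $[-1,1]$, and set $X=\operatorname{sign}(M-\Xi)$ and $Y=\operatorname{sign}(-\Xi)$. Then $Y$ is uniform and independent of the spikes. Given $M$, the entries of $X-Y-M$ are independent, bounded and centered, with variance $O(d^{-1/2})$. The matrix Bernstein inequality \cite{Tro12} gives $\|X-Y-M\|\le d^{1/4}\log d$ w.h.p.

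(D1) Write $Y+M=T\tilde Y$, where $T=[I_n,\lambda_1u_1/\sqrt d,\dots,\lambda_ru_r/\sqrt d]$ and $\tilde Y$ is $Y$ with the rows $(w_j^*)^\top$ appended. The matrix $\tilde Y$ is uniform and independent of $T$. The nonzero eigenvalues of $TT^\top-I_n$ converge to $\kappa_1,\dots,\kappa_r$. For such $T$ and $\tilde Y$, \cite[Theorems 2.3 and 2.7]{BKYY16} imply that the $j$-th eigenvalue of $T\tilde Y\tilde Y^\top T^\top/d$ converges in probability to $(1+\kappa_j)(1+\alpha/\kappa_j)$ if $\kappa_j>\sqrt\alpha$, and to $(1+\sqrt\alpha)^2$ otherwise. This limit is $\rho_j$. The other two claims follow because the extreme nonzero eigenvalues of $YY^\top/d$ and $\tilde Y\tilde Y^\top/d$ converge to $(1\pm\sqrt\alpha)^2$ \cite{BY93}.

(D2) Up to $o(1)$ in norm, $g_j$ equals $\lambda_jw_j^*/\sqrt d+Y^\top u_j/n$. The limits follow from the law of large numbers. The bounds on $\|g_j\|_\infty$ and $x_\mu^\top w_j^*$ follow from Hoeffding's inequality given $M$. Finally, given $x_\mu$ and the $w_j^*$, the variables $x_\nu^\top x_\mu$ with $\nu\ne\mu$ are independent, symmetric and sub-Gaussian with variance proxy $Cd$. So $\bar x^\top x_\mu-d/n$ is sub-Gaussian with variance proxy $C$, and a union bound applies.

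(D3) Under $\PP_0$, $G_\gamma(S)$ is a sum of $d$ i.i.d.\ variables of mean $c_s$, where $s=|S|$. Each lies between $0$ and a copy of $sI(\Sigma_s/s)$, which exceeds $y$ with probability at most $2e^{-y}$ by Chernoff's bound. Bernstein's inequality gives $\PP_0(G_\gamma(S)>d(c_s+y))\le e^{-cd\min(y^2,y)}$, with $c$ independent of $s$. Apply \eqref{eq:change} with $N=sd$ and take a union bound over $S$. The two claims follow from $y=d^{-1/4}$ and from a large constant $y$.

(D4) The exponential of the left side is at most
\[
R_J=\sum_{h_1,\dots,h_n}\ \sup_\pi\prod_\mu\pi(h_\mu)\ \prod_{i\in J}\ \sup_{m\in[-1,1]^{2^k}}\prod_\mu(1+m_{h_\mu}x_{\mu i}).
\]
We use the standard bound on Shtarkov sums \cite{Sht87}: the sum over sequences of their maximal i.i.d.\ probability is at most the number of types, since each type contributes at most $1$. It applies to the sum over $(h_\mu)$. It also applies to the $\PP_0$-expectation of each factor indexed by $i$, separately on each class $\{\mu:h_\mu=h\}$. Thus $\E_0R_J\le(n+1)^{2^k(|J|+1)}$. Conclude by Markov's inequality, \eqref{eq:change} with $N=n|J|$, and a union bound over the at most $d^{|J|}$ sets of each size.

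(D5) First consider $Y$. The inner products of any two distinct pairs of rows are independent copies of $\Sigma_d$, even when the pairs share a row. Fix $0<\eta<1/10$ and let $y_0=\sqrt{(4-\eta)d\log d}$. By the de Moivre--Laplace theorem,
\[
\PP(\Sigma_d\ge y_0)=d^{-2+\eta/2+o(1)},\qquad\max_{y\ge y_0}\PP(\Sigma_d=y)=d^{-5/2+\eta/2+o(1)}.
\]
Call a pair high if its inner product is at least $y_0$. The number of high pairs has mean $d^{\eta/2+o(1)}$ and variance at most its mean, so it diverges. The probability that two high pairs share a row is at most $d^{-1+\eta+o(1)}$. The probability that two high pairs have inner products within $d^{2/5}$ of each other is at most $d^{\eta-1/10+o(1)}$. By Hoeffding's inequality, w.h.p.\ no inner product exceeds $\sqrt{(4+\eta)d\log d}$.

Given $M$, the sum $\sum_i(X_{\mu i}X_{\nu i}-Y_{\mu i}Y_{\nu i})$ has bounded independent terms, mean $O(1)$ and variance $O(\sqrt d)$. By Bernstein's inequality its absolute value is at most $d^{1/4}\log d$ for all pairs. So the leading pairs of $X$ are those of $Y$, and their gaps exceed $d^{3/8}$. As $\eta$ is arbitrary, the asymptotics of $O_a$ follow. Lastly, by Hoeffding's inequality, any four distinct rows of $X$ show each sign pattern on a fraction $1/16+o(1)$ of the coordinates. The last two counts are therefore $d/8+o(d)$ and $d/4+o(d)$.
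\end{proof}

From now on we work on the event of Lemma \ref{lem:data}, with $d$ large.

\section{Proof of Theorem \ref{thm:value}}\label{app:value}
\subsection{Lower bound}
Fix $q\le\min(k,r)$ and consider the RBM with $q$ hidden units
\[
2^dp_0(x)=Z_0^{-1}e^{g_0^\top x}\prod_{j=1}^q2\cosh(g_j^\top x).
\]
Its weights are $2g_j$, so its penalty is $O(1)$. By $\Phi(f)\le\|f\|^2/2$ and (D2),
\[
0\le\log Z_0\le q\log2+\frac12\sum_{j=0}^q\|g_j\|^2+o(1).
\]
In particular $2^dp_0(x)\le e^{C\sqrt d}$ for all $x$. Since $2\cosh(g_j^\top x_\mu)\ge\exp(u_{j\mu}g_j^\top x_\mu)$,
\begin{equation}\label{eq:feat}
L(p_0)\ge n\sum_{j=0}^q\|g_j\|^2-n\log Z_0\ge d\Big[\frac12+\sum_{j=1}^q\Big(\frac{1+\kappa_j}2-\alpha\log2\Big)-o(1)\Big].
\end{equation}

Next fix $s\ge1$, $K>0$ and disjoint deterministic sets $T_{q+1},\dots,T_k\subset[n]$ of size $s$. Let $\omega(y)$ maximize $\omega y-s\phi(\omega)-\gamma\omega^2/2$ over $[-K,K]$. This is an odd function of $y$. For $a>q$ put $W_{ia}=\omega(\sum_{\mu\in T_a}x_{\mu i})$. With $\epsilon=e^{-d^{3/4}}$, define the RBM
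\[
p(x)=N^{-1}p_0(x)\prod_{a>q}\big(1+\epsilon e^{\ell_{w_a}(x)}\big).
\]
The normalization satisfies $N\le1+\epsilon e^{C\sqrt d}V$, where $V=2^{-d}\sum_x\prod_{a>q}(1+e^{\ell_{w_a}(x)})$. Under $\PP_0$ the $W_{ia}$ with $a>q$ are independent and symmetric, so $\E_0V=2^{k-q}$. By Markov's inequality and \eqref{eq:change}, w.h.p.\ $V\le e^{\sqrt d}$, and then $n\log N=o(1)$. Therefore
\[
\cL\ge L(p_0)+\sum_{a>q}\Big[\sum_{\mu\in T_a}\ell_{w_a}(x_\mu)-\frac\gamma2\|w_a\|^2\Big]-o(d).
\]
By the law of large numbers and \eqref{eq:change}, each bracket divided by $d$ converges in probability to a constant, which tends to $c_s$ as $K\to\infty$. Combining this with \eqref{eq:feat} and optimizing over $K$, $s$ and $q$ gives the lower bound.

\subsection{Upper bound}
Write $f_h=\theta+Wh$ and $m_h=\tanh f_h$ (entrywise), and let $e_a$ be the hidden state in which only unit $a$ is on. Then $\pi(h)\propto e^{b^\top h+\Phi(f_h)}$ and $2^dp(x,h)=\pi(h)e^{\ell_{f_h}(x)}$. In particular,
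\begin{equation}\label{eq:z}
\sum_{a:h_a=1}z_{\mu a}=\log\frac{\pi(h)}{\pi(0)}+\ell_{f_h}(x_\mu)-\ell_\theta(x_\mu).
\end{equation}
By \eqref{eq:orient}, the first term on the right is nonpositive at a maximizer.

\begin{lemma}\label{lem:stat}
At every maximizer,
\[
\sum_h\pi(h)m_h=\bar x,\qquad n\pi(h_a=1)=\sum_\mu t_{\mu a},\qquad\gamma\|W\|_F^2\le Cd,\qquad\sum_h\pi(h)\|m_h\|^2\le C.
\]
\end{lemma}
\begin{proof}
The two identities express stationarity in $\theta$ and in $b_a$. The second is trivial for a frozen unit. Assigning each sample to the state $h$ that maximizes $\ell_{f_h}(x_\mu)$ gives $L\le2^k\max_SG_0(S)\le Cd$. The zero machine shows that $\cL\ge0$, so $\gamma\|W\|_F^2\le Cd$.

Multiplying all finite parameters by $\beta\in(0,1]$ respects the cap. So the derivative of $\cL$ in $\beta$ at $\beta=1$ is nonnegative, and hence so is that of $L$. Since $x^\top Wh+\theta^\top x+b^\top h$ and $\log(2^dp(x,h))$ differ by a constant, this says that
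\[
\E_p\log\big(2^dp(x,h)\big)\le\frac1n\sum_\mu\sum_hp(h\mid x_\mu)\log\big(2^dp(x_\mu,h)\big).
\]
The right side is at most $L/n\le C$. The left side equals $\sum_h\pi(h)[\log\pi(h)+\sum_iI(m_{h,i})]$, which is at least $\frac12\sum_h\pi(h)\|m_h\|^2-k\log2$.
\end{proof}

Let $p'$ be the machine obtained from a maximizer by deleting its rare units and keeping all other parameters.

\begin{lemma}[Rare units]\label{lem:rare}
At every maximizer,
\begin{align}
L(p)&\le L(p')+\sum_{a\ \mathrm{rare}}\ \sum_{\mu\in S_a}z_{\mu a}+2kd^{1/3},\label{eq:split}\\
\cL&\le L(p')+d\sum_{a\ \mathrm{rare}}c_{|S_a|}+o(d).\label{eq:rare}
\end{align}
\end{lemma}
\begin{proof}
Deleting units decreases $Z$, so $p(x_\mu)\le p'(x_\mu)\prod_{a\text{ rare}}(1+e^{z_{\mu a}})$. The inequality $\log(1+e^{z_{\mu a}})\le(z_{\mu a})_++2t_{\mu a}$ then gives \eqref{eq:split}.

For \eqref{eq:rare} we may assume that some unit is rare. We claim that $\|\theta\|_\infty\le Cd^{1/4}$. If $k\ge2$ and $|\theta_i|>kB+1$, all the $m_{h,i}$ have the same sign and exceed $\tanh1$ in absolute value. This contradicts $\sum_h\pi(h)m_{h,i}=\bar x_i=o(1)$. If $k=1$, then $m_0-\bar x=\pi(1)(m_0-m_1)$ with $\pi(1)=o(1)$, so $\|\theta\|_\infty=o(1)$.

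By Lemma \ref{lem:stat} and \eqref{eq:orient}, $\sum_i\min(\theta_i^2,1)\le C$. Hence $\|\theta\|\le Cd^{1/4}$, and $|\ell_\theta(x)|\le2\|\theta\|_1\le C\sqrt d$ for all $x$. Since $\gamma\|w_a\|^2\le Cd$, we also have $\gamma\|w_a\|^2\ge\gamma\|\theta+w_a\|^2-Cd^{3/4}$. A rare unit has $|S_a|\le2d^{1/3}$. So \eqref{eq:z} with $h=e_a$ and (D3) give
\[
\sum_{\mu\in S_a}z_{\mu a}-\frac\gamma2\|w_a\|^2\le G_\gamma(S_a)+Cd^{5/6}\le d\,c_{|S_a|}+o(d).\qedhere
\]
\end{proof}

Call a machine \emph{diffuse} if there is $J\subset[d]$ with $|J|\le d^{12/13}$ such that $|\theta_i|\le2/\log d$ and $|W_{ia}|\le2/\log d$ for all $i\notin J$ and all $a$. Machines with $\|W\|_F+\|\theta\|=O(1)$ are diffuse.

\begin{lemma}[Common units]\label{lem:common}
At every maximizer, $p'$ is diffuse.
\end{lemma}
\begin{proof}
Let $a$ be common. By Lemma \ref{lem:stat}, some state $h$ with $h_a=1$ has $\pi(h)\ge cd^{-2/3}$. The same lemma then gives
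\[
\sum_i\min(f_{h,i}^2,1)\le Cd^{2/3},\qquad\sum_i\min(\theta_i^2,1)\le C.
\]
We claim that
\begin{equation}\label{eq:light}
\sum_i\min\big((\theta_i+W_{ia})^2,1\big)\le Cd^{11/12}.
\end{equation}
For $k=1$ this holds because $f_h=\theta+w_a$. For $k\ge2$ we use a ratio in which the hidden biases cancel:
\[
C\log d\ge\log\frac{\pi(e_a)\pi(h-e_a)}{\pi(0)\pi(h)}=\sum_i\big[\phi(\theta_i+W_{ia})-\phi(\theta_i)+\phi(f_{h,i}-W_{ia})-\phi(f_{h,i})\big].
\]
Let $J_1=\{i:\max(|\theta_i|,|f_{h,i}|)>1\}$, so that $|J_1|\le Cd^{2/3}$. Since $\phi$ is $1$-Lipschitz, a term with $i\in J_1$ is at least $-2B$. Any other term is at least $\phi(\theta_i+W_{ia})-(\theta_i^2+f_{h,i}^2)/2$. Hence
\[
\sum_{i\notin J_1}\phi(\theta_i+W_{ia})\le CBd^{2/3}\le Cd^{11/12},
\]
and \eqref{eq:light} follows from $\phi(y)\ge c\min(y^2,|y|)$. Now let $J$ consist of the coordinates where $|\theta_i|$, or $|\theta_i+W_{ia}|$ for some common $a$, exceeds $1/\log d$. Then $|J|\le Cd^{11/12}\log^2d\le d^{12/13}$.
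\end{proof}

Consider a diffuse machine with $q\le k$ units, and an assignment $H\in\{0,1\}^{n\times q}$ with rows $h_\mu$. Let $\tau_a\in\{\pm1\}^n$ have entries $2H_{\mu a}-1$, and put $\tau_0=u_0$. Let $\Pi_H$ be the orthogonal projection onto the span of $\tau_0,\dots,\tau_q$. Define $F\in\R^{n\times d}$ by $F_{\mu i}=f_{h_\mu,i}$ for $i\notin J$ and $F_{\mu i}=0$ for $i\in J$. Finally, put
\[
A(H)=\sum_\mu\ell^{J^c}_{f_{h_\mu}}(x_\mu),\qquad A'(H)=\sum_\mu\ell^{J}_{f_{h_\mu}}(x_\mu).
\]

\begin{lemma}\label{lem:diffuse}
For every diffuse machine $p'$ there is an assignment $H$ such that $|\tau_a^\top u_j|/n=\chi_{aj}+o(1)$ for $1\le a\le q$ and $1\le j\le r$, and
\[
L(p')\le\frac12\|\Pi_HX\|_F^2-\frac15\|F-\Pi_HX\|_F^2+\min(A'(H),0)+o(d).
\]
\end{lemma}
\begin{proof}
Let $\pi'$ be the hidden marginal of $p'$. Draw $H$ from the posterior given $X$, which is
\[
e^{A(H)+A'(H)-L(p')}\prod_\mu\pi'(h_\mu).
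\]
Its entries are independent with means $t_{\mu a}$, so the first property holds with probability $1-o(1)$. By (D4), the event $A<L(p')-d^{0.95}$ has probability at most $\exp(-d^{0.95}+C(|J|+1)\log d)=o(1)$. The event $A+A'<L(p')-d^{0.95}$ has probability at most $\exp(-d^{0.95})$. So some $H$ has the first property and satisfies $L(p')\le A+\min(A',0)+d^{0.95}$.

The entries of $F$ are $o(1)$, so $\phi(F_{\mu i})\ge(1-\delta)F_{\mu i}^2/2$ with $\delta=o(1)$. Since $\Pi_HF=F$,
\[
A\le\langle F,\Pi_HX\rangle-\frac{1-\delta}2\|F\|_F^2=\frac{\|\Pi_HX\|_F^2}{2(1-\delta)}-\frac{1-\delta}2\Big\|F-\frac{\Pi_HX}{1-\delta}\Big\|_F^2 .
\]
The claim follows because $\|\Pi_HX\|_F^2\le(k+1)\|X\|^2=O(d)$.
\end{proof}

Together, Lemmas \ref{lem:rare}--\ref{lem:diffuse} show that a maximizer with $q$ common units satisfies
\begin{equation}\label{eq:master}
\cL\le\frac12\|\Pi_HX\|_F^2+d\sum_{a\text{ rare}}c_{|S_a|}-\frac15\|F-\Pi_HX\|_F^2+\min(A'(H),0)+o(d).
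\end{equation}
The matrix $\Pi_H-u_0u_0^\top/n$ is a projection of rank at most $q$. By Ky Fan's inequality, (D1) and $n\|\bar x\|^2=d+o(d)$,
\begin{equation}\label{eq:fan}
\frac1d\|\Pi_HX\|_F^2\le1+\sum_{j=1}^q\rho_j+o(1).
\end{equation}
Hence $\cL/d\le\frac12+\frac12\sum_{j\le q}\rho_j+(k-q)c_*+o(1)$, which implies the upper bound. \qed

\section{The memorization phase}\label{app:mem}
\subsection{Proof of Theorem \ref{thm:mem}}
By Theorem \ref{thm:value}, $\max\cL/d\ge\frac12+kc_*-o(1)$. Since $\rho_1<2c_*$, comparison with \eqref{eq:master} and \eqref{eq:fan} gives $q=0$ and $c_{|S_a|}\ge c_*-o(1)$ for all $a$. As $\rho_1>1$, we have $\kappa_*>0$. The gap noted after Proposition \ref{prop:c} then forces $c_{|S_a|}=c_*$. A rare unit has $\chi_{aj}\le(2d^{1/3}+|u_0^\top u_j|)/n=o(1)$.

By Lemma \ref{lem:stat}, $1-\pi(0)\le Cd^{-2/3}$ and $m_0-\bar x=\sum_{h\ne0}\pi(h)(m_0-m_h)$. Thus
\begin{equation}\label{eq:m0}
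\|m_0-\bar x\|_\infty\le Cd^{-2/3}.
\end{equation}
The relative entropy between the product laws with means $m_0$ and $\bar x$ is therefore at most $C\|m_0-\bar x\|^2=o(1)$. Pinsker's inequality finishes the proof. \qed

\subsection{Proof of Theorem \ref{thm:pairs}}
\paragraph{A competitor.} Let $\tanh\theta^0=\bar x$ and $\epsilon=e^{-d^{1/3}}$, and consider
\[
2^dp(x)=N^{-1}e^{\ell_{\theta^0}(x)}\prod_{a=1}^k\big(1+\epsilon e^{\ell_{B\xi_a}(x)}\big).
\]
Expand the product to compute $N$. By (D2), a term with one unit contributes
\[
\epsilon\prod_i(1+\bar x_i\xi_{ai}\tanh B)\le\epsilon e^{|\bar x^\top\xi_a|}\le\epsilon d.
\]
Now take a term with at least two units. By (D5), for every $x$ it contains at least $d/9$ factors equal to $1-\tanh B\le2d^{-2}$, so it contributes at most $2^{kd}d^{-2d/9}$. Hence $n\log N=o(1)$.

We have $\sum_\mu\ell_{\theta^0}(x_\mu)=G_0([n])$. We also have $\sum_{\mu\in P_a}\ell_{B\xi_a}(x_\mu)=(d+O_a)\log(1+\tanh B)=G_0(P_a)-o(1)$. Therefore
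\begin{equation}\label{eq:low}
\max L\ge G_0([n])+\sum_{a=1}^kG_0(P_a)-Cd^{1/3}.
\end{equation}

\paragraph{The stored sets.} Take any maximizer. By Theorem \ref{thm:mem} and Proposition \ref{prop:c}(i), all units are rare and $|S_a|\in\{1,2\}$. By \eqref{eq:m0} and (D2), $\|\theta-\bar x\|_\infty\le Cd^{-2/3}$. Hence $|\ell_\theta(x_\mu)|\le Cd^{1/3}$ for every $\mu$.

Let $\mathcal S$ be the family of distinct sets among $S_1,\dots,S_k$. For $S\in\mathcal S$, apply \eqref{eq:z} with $h$ the indicator of $\{a:S_a=S\}$. This gives
\begin{equation}\label{eq:group}
\sum_{a:S_a=S}\ \sum_{\mu\in S}z_{\mu a}\le\sum_{\mu\in S}\ell_{f_h}(x_\mu)+Cd^{1/3}\le G_0(S)+Cd^{1/3}.
\end{equation}
So a set counts only once, however many units fire on it. The machine $p'$ is a product law, and \eqref{eq:split} yields
\[
\max L\le G_0([n])+\sum_{S\in\mathcal S}G_0(S)+Cd^{1/3}.
\]
By \eqref{eq:G12} and (D5), every family of at most $k$ singletons and pairs other than $\{P_1,\dots,P_k\}$ has a sum of gains at most $\sum_{a\le k}G_0(P_a)-d^{3/8}\log2$. By \eqref{eq:low}, it follows that $S_a=P_a$ after relabelling. This also proves \eqref{eq:exact}, and it shows that both inequalities in \eqref{eq:group} are tight up to $Cd^{1/3}$.

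\paragraph{The activations.} Fix $a$, and write $\xi=\xi_a$ and $f=\theta+w_a$. Tightness of the second inequality in \eqref{eq:group} reads
\begin{equation}\label{eq:deficit}
\sum_{i:\xi_i\ne0}2\log\big(1+e^{-2\xi_if_i}\big)+\sum_{i:\xi_i=0}2\phi(f_i)\le Cd^{1/3}.
\end{equation}
Thus $\xi_if_i\ge\frac14\log d$ on all but $Cd^{5/6}$ of the coordinates with $\xi_i\neq0$.

Let $\mu\notin P_a$. By (D5), at least $d/6$ factors of $e^{\ell_f(x_\mu)}=\prod_i(1+x_{\mu i}\tanh f_i)$ are at most $2d^{-1/2}$, and the others are at most $2$. So the product with any one factor omitted is at most $e^{-2d}$. By \eqref{eq:z},
\begin{equation}\label{eq:off}
t_{\mu a}\le e^{z_{\mu a}}\le\pi(e_a)\,e^{-d}\,(1+x_{\mu i}\tanh f_i)\qquad\text{for all }\mu\notin P_a\text{ and all }i.
\end{equation}
For $\mu\in P_a$, \eqref{eq:z} gives $z_{\mu a}\le d\log2+Cd^{1/3}$. By tightness, the two values sum to at least $(d+O_a)\log2-Cd^{1/3}$. So both tend to infinity, and $\sum_\mu t_{\mu a}=2+o(1)$. With Lemma \ref{lem:stat}, this proves (i).

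\paragraph{The weights.} Let $\xi_i\ne0$. Since $\partial L/\partial b_a=0$,
\[
\xi_i\frac{\partial L}{\partial W_{ia}}=n\,\E_p\big[(1-\xi_ix_i)h_a\big]-\sum_\mu(1-\xi_ix_{\mu i})t_{\mu a}.
\]
The first term is at least $n\pi(e_a)(1-\xi_i\tanh f_i)>0$. The sum involves only samples with $x_{\mu i}=-\xi_i$, which lie outside $P_a$. By \eqref{eq:off}, it is at most $2e^{-d}n\pi(e_a)(1-\xi_i\tanh f_i)$. So the derivative is strictly positive, and $W_{ia}=B\xi_i$.

On the coordinates with $\xi_i=0$, \eqref{eq:deficit} and $\phi(y)\ge c\min(y^2,|y|)$ show that $f$ has norm at most $Cd^{1/3}$. Since $\|\theta\|\le C$, this proves (ii). Finally, $\|w_a\|\ge B\sqrt{d/2}$, while (D2) gives $|w_a^\top w_j^*|\le B\sqrt d\log d+Cd^{5/6}$. This proves (iii). \qed

\section{The learning phase}\label{app:learn}
The vectors $\tau_a$ may be nearly collinear, so we need the following fact.
\begin{lemma}\label{lem:span}
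Let $u\in\{\pm1\}^n$ and $\eta>0$. If $|\tau_a^\top u|\le\eta n$ for $0\le a\le q$, then $\|\Pi_Hu\|^2\le C\sqrt\eta\,n$, where $C$ depends only on $k$.
\end{lemma}
\begin{proof}
The entries of $y=\Pi_Hu$ are an affine function of $h_\mu$, and $\|y\|^2\le n$. So $|y_\mu|\le\eta^{-1/2}$ whenever the state $h_\mu$ occurs in at least $\eta n$ rows. The cube $\{0,1\}^q$ has finitely many subsets. Hence there is $y'=\sum_a\beta_a\tau_a$ with $|\beta_a|\le C\eta^{-1/2}$ that agrees with $y$ on those rows. At most $2^q\eta n$ rows remain, and on them both $y$ and $y'$ have $\ell_1$ norm at most $C\sqrt\eta\,n$. Therefore $\|y\|^2=u^\top y'+u^\top(y-y')\le C\sqrt\eta\,n$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:learn}(i) and Corollary \ref{cor}}
Suppose that a maximizer has $\max_{a,j}\chi_{aj}\le\eta$, for a fixed $\eta\in(0,1)$. By Lemmas \ref{lem:diffuse} and \ref{lem:span},
\[
\|\Pi_HM\|_F\le\sum_j\lambda_j\|\Pi_Hu_j\|\le C\eta^{1/4}\sqrt d.
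\]
As in \eqref{eq:fan}, $\|\Pi_H(X-M)\|_F^2/d\le1+q(1+\sqrt\alpha)^2+o(1)$. So \eqref{eq:master} gives
\[
\frac\cL d\le\frac12+kc_*+\frac k2\big(2\sqrt\alpha+\alpha-\kappa_*\big)_++C\eta^{1/4}+o(1).
\]
Theorem \ref{thm:value} gives $\cL/d\ge\frac12+kc_*+\frac12(\kappa_1-\kappa_*)-\alpha\log2-o(1)$. Under the hypothesis of (i), the two bounds are incompatible for small $\eta$.

For the corollary, note that $\rho_1\le(1+\alpha\lambda^2)(1+\lambda^{-2})$ for every $\alpha$. The right side is below $1+\kappa_*=2c_*$ when $\alpha<\alpha_-$, so Theorem \ref{thm:mem} applies. When $\alpha>\alpha_+$, the quantity $\kappa_1-2\alpha\log2$ exceeds both $\kappa_*$ and $k(2\sqrt\alpha+\alpha)$, so (i) applies. The expansions follow from Proposition \ref{prop:c}. \qed

\subsection{Proof of Theorem \ref{thm:learn}(ii)}
In this proof $C$ does not depend on $\alpha$, and $d$ is large depending on $\alpha$. We write $o_\alpha(1)$ for a quantity bounded by a function of $\alpha$ that vanishes as $\alpha\to0$.

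\paragraph{Counting the units.} For small $\alpha$, we have $\rho_j=1+\kappa_j+O(\alpha)$ if $j\le r$, and $\rho_j=1+O(\sqrt\alpha)$ if $j>r$. So the two bounds of Theorem \ref{thm:value} differ by at most $C\alpha$. The function $q\mapsto\frac12\sum_{j\le q}\rho_j+(k-q)c_*$ is maximal at $q_*$, with a gap that does not vanish with $\alpha$. By \eqref{eq:master} and \eqref{eq:fan}, it follows that $q=q_*$ and that every rare unit has $c_{|S_a|}\ge c_*-C\alpha$, hence $c_{|S_a|}=c_*$. The same comparison gives
\begin{equation}\label{eq:slack}
\frac1d\|\Pi_HX\|_F^2\ge q+1+\sum_{j=1}^q\kappa_j-C\alpha,\qquad\|F-\Pi_HX\|_F^2\le Cn,\qquad A'(H)\ge-Cn.
\end{equation}
From now on assume $q\ge1$.

\paragraph{The labels.} Let $y_j=\|\Pi_Hu_j\|^2/n\in[0,1]$. The $u_j$ are nearly orthogonal, $y_0=1$, and $\Pi_H$ has rank at most $q+1$. So $\sum_{j=1}^ry_j\le q+o(1)$. The last claim of (D1) and \eqref{eq:slack} give
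\[
\sum_{j=1}^q\kappa_j(1-y_j)\le\sum_{j>q}\kappa_jy_j+C\sqrt\alpha\le\kappa_{q+1}\sum_{j=1}^q(1-y_j)+C\sqrt\alpha.
\]
Since $\kappa_q>\kappa_{q+1}$, we get $1-y_j\le C\sqrt\alpha$ for $j\le q$. If $\Pi_U$ is the projection onto the span of $u_0,\dots,u_q$, then
\[
\|\Pi_H-\Pi_U\|_F^2\le2(q+1)-2\operatorname{tr}(\Pi_H\Pi_U)\le C\sqrt\alpha.
\]
In particular $\|\tau_a-\Pi_U\tau_a\|^2\le C\sqrt\alpha\,n$.

The entries of $\Pi_U\tau_a$ are an affine function of $(u_{1\mu},\dots,u_{q\mu})$. By (D2), this function is within $o_\alpha(1)$ of $\{\pm1\}$ at every vertex of $\{\pm1\}^q$. The only affine functions on the cube with values in $\{\pm1\}$ are the constants and the coordinates, up to sign. By compactness, $\tau_a$ is within $o_\alpha(1)\sqrt n$ of one of $\pm u_0,\dots,\pm u_q$. Each $u_j$ with $1\le j\le q$ must occur, since otherwise Lemma \ref{lem:span} would give $y_j=o_\alpha(1)$. After relabelling, $\tau_j$ is close to $\pm u_j$, and $\chi_{jj}=1-o_\alpha(1)$. Moreover, each state in $\{0,1\}^q$ occurs in at least $2^{-q-1}n$ rows of $H$.

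\paragraph{The weights outside $J$.} Write $F=\sum_{a=0}^q\tau_av_a^\top$. For $a\ge1$, the vector $2v_a$ is $w_a$ with its coordinates in $J$ set to zero. By \eqref{eq:slack},
\[
\|F-\Pi_UX\|_F\le\|F-\Pi_HX\|_F+\|\Pi_H-\Pi_U\|_F\|X\|=o_\alpha(1)\sqrt d.
\]
The $\tau_a$ are nearly orthogonal, so $\|v_a\|\le C\|F\|_F/\sqrt n\le C\alpha^{-1/2}$. Applying $(F-\Pi_UX)^\top$ to $u_j/n$ gives $\|v_j\mp g_j\|=o_\alpha(1)\alpha^{-1/2}$. By (D2), $\|g_j\|^2\to(1+\kappa_j)/\alpha$, and the cosine between $g_j$ and $w_j^*$ tends to $\sqrt{\kappa_j/(1+\kappa_j)}$. It remains to show that the part of $w_j$ on $J$ has norm at most $C$.

\paragraph{The weights on $J$.} Let $\beta_i=\max_h|f_{h,i}|$, where $h$ ranges over the states of the common units. By (D4) with uniform $\pi$, for every $J'\subset J$ and all fields $(f'_h)$,
\begin{equation}\label{eq:any}
\sum_\mu\ell^{J'}_{f'_{h_\mu}}(x_\mu)\le nk\log2+o(d)\le Cn.
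\end{equation}
First take $J'=J$ and $f'=f/2$. We have the identity
\[
\ell^J_f=2\ell^J_{f/2}-\sum_{i\in J}\log\big(1+\tanh^2(f_i/2)\big).
\]
Since $A'(H)\ge-Cn$ and each state occurs in at least $2^{-q-1}n$ rows, we obtain $\sum_{i\in J}\min(\beta_i^2,1)\le C$.

Next take $J'=J\setminus\{i\}$ and $f'=f$ in \eqref{eq:any}. Subtracting from $A'(H)$ gives
\[
-Cn\le\sum_\mu\big[f_{h_\mu,i}x_{\mu i}-\phi(f_{h_\mu,i})\big]\le n\big[o_\alpha(1)\beta_i-2^{-q-1}\phi(\beta_i)\big].
\]
For the second inequality, note that $(f_{h_\mu,i})_\mu$ is a combination of the $\tau_a$ whose coefficients have $\ell_1$ norm $\beta_i$. Also $|\sum_\mu\tau_{a\mu}x_{\mu i}|=o_\alpha(1)n$, because $\tau_a$ is close to $\pm u_a$ and $\|g_a\|_\infty=o(1)$. Thus $\beta_i\le C$ for all $i\in J$. It follows that $\sum_{i\in J}W_{ij}^2\le4\sum_{i\in J}\beta_i^2\le C$. \qed

\section{Proof of Proposition \ref{prop:cap}}\label{app:cap}
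Write a visible configuration as $x=(\sigma,x')$ with $\sigma\in\{\pm1\}$, and put $y=\sigma x'$. Let $y_\mu$ be the value of $y$ on sample $\mu$, and let $\bar x'$ and $\bar y$ be the sample means of $x'$ and $y$. The law $p_0\propto\exp(\bar x'^\top x'+\bar y^\top y)$ satisfies $2^dp_0\le e^{C\sqrt d}$. W.h.p., $\|\bar x'\|^2$ and $\|\bar y\|^2$ equal $1/\alpha+o(1)$, and $\bar x'^\top\bar y=o(1)$. Its normalization relative to the uniform law is $\frac12\sum_\pm e^{\Phi(\bar x'\pm\bar y)}\le e^{1/\alpha+o(1)}$, so $L(p_0)\ge d-o(d)$.

Fix a large $K$, let $\epsilon=e^{-d^{3/4}}$, and define
\[
\omega_a=K\Big(y_a-\frac1k\sum_{a'=1}^ky_{a'}\Big),\qquad v_a=\omega_a-\frac2k\bar y,\qquad p(x)=N^{-1}p_0(x)\prod_{a=1}^k\big(1+\epsilon e^{\ell_{v_a}(y)}\big).
\]
We check that $p$ is an RBM. The function $z_a=v_a^\top x'+(\log\epsilon-\Phi(v_a))\sigma$ is linear in $x$, and the $a$-th factor equals
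\[
1+e^{\sigma z_a}=e^{(\sigma-1)z_a/2}(1+e^{z_a}).
\]
Since $\sum_av_a=-2\bar y$, the term $\sum_a\sigma z_a/2$ cancels $\bar y^\top y$ up to a constant. The remaining exponent is linear in $x$.

We have $|\ell_{v_a}-\ell_{\omega_a}|\le C\sqrt d$ everywhere, so
\[
N\le1+\epsilon e^{C\sqrt d}\sum_{\emptyset\ne\mathcal A\subset[k]}\exp\Big(\Phi\Big(\sum_{a\in\mathcal A}\omega_a\Big)-\sum_{a\in\mathcal A}\Phi(\omega_a)\Big).
\]
The exponent vanishes when $|\mathcal A|=1$. On a coordinate where $y_1,\dots,y_k$ do not all agree, $y_{ai}\omega_{ai}\ge2K/k$ for every $a$. On the other coordinates, $\omega_{ai}=0$. So any two of the $\omega_a$ have entries of opposite signs, of size at least $2K/k$, on $d/2+o(d)$ coordinates. Since $|t|-\log2\le\phi(t)\le|t|$, the exponent is negative when $|\mathcal A|\ge2$ and $K$ is large. Hence $n\log N=o(1)$, and
\[
L(p)\ge L(p_0)+\sum_{a=1}^k\ell_{\omega_a}(y_a)-o(d)\ge d+k(1-2^{1-k})\,d\log\big(1+\tanh(2K/k)\big)-o(d).
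\]
Letting $K\to\infty$ proves the bound. For $k\ge4$ we have $k2^{1-k}\log2<\frac12$, which gives the comparison. \qed

\end{document}
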